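\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Large deviations of the least squares estimator for the fractional Ornstein-Uhlenbeck sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how likely it is that the least squares estimator $\widehat\theta_{T,S}$ misses the drift $\theta>0$ of the fractional Ornstein-Uhlenbeck sheet by a fixed amount. For all Hurst parameters $\alpha,\beta\in(\frac12,1)$ we prove a large deviation principle with speed
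$$(TS)^{\gamma},\qquad \gamma=\frac{3-2\max(\alpha,\beta)}{2-2|\alpha-\beta|}<1,$$
multiplied by $\log (TS)$ when $\alpha=\beta$. The rate function is explicit and non-convex, and it is infinite for overestimation. For the Brownian sheet the speed is $TS\log(TS)$ and the rate function is $|x-\theta|/2\pi$. In the fractional case we also find how thin the observed rectangles can be before strong consistency is lost.
\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60F10, 60G22, 60G60, 62M40.

\section{Introduction}

Let $B^{\alpha,\beta}$ be a fractional Brownian sheet with Hurst parameters $\alpha,\beta\in(\frac12,1)$ and let $\theta>0$. The fractional Ornstein-Uhlenbeck sheet solves
\begin{equation}\label{eq}
X_{t,s}=-\theta\int_0^t\int_0^sX_{t',s'}\,ds'dt'+B^{\alpha,\beta}_{t,s},\qquad t,s\ge0.
\end{equation}
Clarke De la Cerda and Tudor \cite{CT}, adapting the one-parameter construction of \cite{HN}, introduced the least squares estimator of $\theta$ on $[0,T]\times[0,S]$. It satisfies
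\begin{equation}\label{est}
\widehat\theta_{T,S}-\theta=-\frac{\int_0^T\int_0^SX_{t,s}\,dB^{\alpha,\beta}_{t,s}}{\int_0^T\int_0^SX_{t,s}^2\,dsdt},
\end{equation}
with a divergence integral in the numerator. They study its consistency and its asymptotic law for $\alpha,\beta<\frac58$. Our question is how this estimator goes wrong, and with what probability.

In one parameter, large deviations of drift estimators have been studied in detail. We refer to \cite{FP} for Brownian noise and to \cite{BCS} for the maximum likelihood estimator under fractional noise. There the speed is the length of the observation, both tails have a finite rate, and the rate does not depend on the Hurst parameter. Quadratic forms of stationary Gaussian processes are treated in \cite{BGR}, \cite{BD}. In two parameters, see \cite{ST} for maximum likelihood estimation and \cite{KNN} for small deviations in $L^2$ of fields with a tensor product covariance. The covariance of $X$ is not of that type. We know of no large deviation result for (\ref{est}), even with Brownian noise.

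We now describe the answer. By symmetry we assume $\alpha\le\beta$ throughout. Put
$$\lambda=\theta TS,\qquad \delta=\beta-\alpha,\qquad p=\frac1{2-2\delta},\qquad \gamma=(3-2\beta)p,$$
and let $v=v(\lambda)$ be $\lambda^\gamma$ if $\delta>0$ and $\lambda^\gamma\log\lambda$ if $\delta=0$. Let $m_H=\Gamma(2H+1)\sin\pi H$ and
$$\Lambda=\frac{(m_\alpha m_\beta)^p}{2\pi}\int_0^\infty\log\cosh(y^{\delta-1})\,dy\quad(\delta>0),\qquad
\Lambda=\frac{(1-\alpha)m_\alpha}{\pi}\quad(\delta=0).$$
Finally let $\kappa=\|C_\alpha\|\,\|C_\beta\|$, where $C_H$ is the operator on $L^2[0,1]$ with kernel $H(2H-1)|t-t'|^{2H-2}$. We prove (Theorem \ref{main}) that $\widehat\theta_{T,S}/\theta$ satisfies a large deviation principle as $TS\to\infty$, with speed $v$ and rate function
\begin{equation}\label{rate}
\I(x)=\Lambda\left(\frac{1-x}{\kappa x}\right)^p\quad\mbox{for }0<x\le1,\qquad \I(x)=+\infty\quad\mbox{otherwise}.
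\end{equation}
Thus a large error is almost always an underestimate, and its probability decays more slowly than exponentially in the area. The proof shows that two rare events cooperate. The waves which carry the energy $\int\!\int X^2$ are unusually weak, and the leading eigenfunction of the noise is unusually strong. The first event gives the constant $\Lambda$ and the second gives $\kappa$. The influence of an extreme eigenvalue on a rate function is familiar from \cite{BGR}, \cite{BD}. Our main task is to compute the Laplace transform of the energy.

Two further results follow. Strong consistency holds for aspect ratios up to $\exp\exp(o(v))$ and fails at $\exp\exp(av)$ for every $a>0$, where we determine all the limit points (Theorem \ref{thin}). For $\alpha=\beta=\frac12$ the behavior changes abruptly: the rate function is symmetric, and errors are superexponentially unlikely in the area (Theorem \ref{brown}).

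Section 2 collects facts on the noise and on determinants. In Section 3 we compute the Fourier coefficients of the solution. Section 4 proves the large deviation principle, Section 5 deals with thin rectangles, and Section 6 with the Brownian sheet.

\section{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert-Schmidt and trace norms. Real operators are complexified when convenient. Constants $c$ do not depend on $\lambda$, and estimates are meant for large $\lambda$. Set $\gamma_0=1/(2\alpha)$. Since $p<\gamma_0$,
\begin{equation}\label{expo}
\max(\tfrac12,2-2\alpha)<\gamma_0<\gamma=1-(2\alpha-1)p=\tfrac12+(2-\alpha-\beta)p<1.
\end{equation}

Let $Z$ be an isonormal process on $L^2(\mathbb R^2)$, with double integral $I_2$ (see \cite{N}). A Hilbert-Schmidt operator $K$ defines a Gaussian vector $KZ$ with covariance $KK^*$, and
\begin{equation}\label{lap}
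\E e^{-\|KZ\|^2/2}=e^{-\Phi(K)/2},\qquad \Phi(K):=\log\det(1+KK^*)=\Phi(K^*).
\end{equation}
For $K$ of trace class put $\langle Z,KZ\rangle=I_2(K)+\tr K$. This equals $\langle K_1Z,K_2Z\rangle$ when $K=K_1^*K_2$ with $K_1,K_2$ Hilbert-Schmidt. Diagonalizing $K+K^*$ gives
\begin{equation}\label{chi}
\E e^{\langle Z,KZ\rangle}\le e^{2\|K\|_1}\qquad\mbox{if }\|K\|\le\tfrac14 .
\end{equation}

Let $\widehat f(\xi)=\int f(t)e^{-i\xi t}dt$, functions on $[0,1]$ being extended by zero. For $H\in(\frac12,1)$ put $\rho_H(\xi)=m_H|\xi|^{1-2H}$. Then
$$\langle C_Hf,f\rangle=\frac1{2\pi}\int|\widehat f|^2\rho_H .$$
Hence $C_H=\M_H\M_H^*$, where $\M_H:L^2(\mathbb R)\to L^2[0,1]$ is defined by $\widehat{\M_H^*f}=\sqrt{\rho_H}\,\widehat f$. The operator $\M=\M_\alpha\otimes\M_\beta$ is compact and $\|\M\|^2=\kappa$. On the unit square we realize the sheet as $B^{\alpha,\beta}(f)=Z(\M^*f)$. We write $e_\xi(t)=e^{i\xi t}$, $0\le t\le1$.

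\begin{lemma}\label{noise}
(a) $\|\M_H^*e_\xi\|^2\le(1+o(1))\rho_H(\xi)$ as $|\xi|\to\infty$.

(b) $e_\xi=\M_H\phi_\xi$, where $\|\phi_\xi\|^2\le(1+o(1))/\rho_H(\xi)$ as $|\xi|\to\infty$.

(c) The functions $\phi$ with $\M_H\phi\in C_c^\infty(0,1)$ are dense in $L^2(\mathbb R)$.
\end{lemma}
\pf The function $|\widehat{e_\xi}(\eta)|^2/2\pi$ is a probability density bounded by $\min(1,(\eta-\xi)^{-2})$. In (a), the region $|\eta|<(1-\eps)|\xi|$ contributes $O(|\xi|^{-2H})$, and the rest at most $\rho_H((1-\eps)\xi)$.

If $h\in L^2(\mathbb R)$ and $\widehat\phi=\widehat h/\sqrt{\rho_H}\in L^2$, then $\M_H\phi=h|_{[0,1]}$. For (b) take $h=e_\xi1_{[0,1]}$ and use $|\eta|^{2H-1}\le|\xi|^{2H-1}+|\eta-\xi|^{2H-1}$. This gives $\|\phi\|^2\le\rho_H(\xi)^{-1}+c$.

For (c) let $h$ range over $C_c^\infty(\mathbb R\setminus\{0,1\})$. If $\psi$ is orthogonal to all the resulting $\phi$, then $\widehat\psi/\sqrt{\rho_H}$ is the Fourier transform of a distribution supported on $\{0,1\}$. So it equals $P_0(\xi)+P_1(\xi)e^{-i\xi}$ for two polynomials. It is square integrable against $\rho_H$, and $1-2H>-1$, so it vanishes. \qed

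The following facts on determinants are standard. The convexity behind (d) is taken from \cite{DC}.

\begin{lemma}\label{det}
(a) If $KK^*\le\sum K_jK_j^*$ or $K^*K\le\sum K_j^*K_j$, then $\Phi(K)\le\sum\Phi(K_j)$.

(b) $\Phi(K)\le\|K\|_2^2$. If $K-K'$ has rank at most $r$, then $\Phi(K)\le\Phi(K')+r\log(1+\|K\|^2)$.

(c) $\Phi(aK)\le\max(1,a^2)\Phi(K)$ and $\Phi(K+K')^{1/2}\le\Phi(K)^{1/2}+\Phi(K')^{1/2}$.

(d) If $G$ is a positive definite $n\times n$ matrix and $K_1,\dots,K_n$ are Hilbert-Schmidt operators with a common domain, then
$$\Phi\Big(\big(\textstyle\bigoplus_jK_j\big)(G^{1/2}\otimes1)\Big)\ge\displaystyle\sum_j\Phi\Big(K_j/\sqrt{(G^{-1})_{jj}}\Big).$$
\end{lemma}
\pf Part (a) follows from monotonicity and $\det(1+A+A')\le\det(1+A)\det(1+A')$ for $A,A'\ge0$. Part (b) follows from $\log(1+x)\le x$ and the interlacing of singular values. The first claim of (c) is concavity of the logarithm. For the second, use $(K+K')^*(K+K')\le(1+t)K^*K+(1+t^{-1})K'^*K'$ and optimize in $t>0$.

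In (d) we may assume, by approximation, that the dimension is finite. Let $A=\bigoplus K_j^*K_j$. The left side is the value at $G^{-1}\otimes1$ of the function $N\mapsto\log\det(N+A)-\log\det N$. This function is convex on positive definite matrices, because its second derivative in a Hermitian direction $\Delta$ is $\tr[(N^{-1}\Delta)^2]-\tr[((N+A)^{-1}\Delta)^2]\ge0$. It is invariant under conjugation by ${\rm diag}(\pm1,\dots,\pm1)\otimes1$. Averaging over the signs replaces $G^{-1}$ by its diagonal. \qed

We call $K'$ \emph{negligible} if $\Phi(K')=o(v)$. By (c), adding a fixed multiple of $K'$ to $K$ does not change the upper or lower limit of $\Phi(K)/v$.

We will apply (d) with $G$ the compression of $\M\M^*$ to the span of a finite orthonormal family $f_j=\M\phi_j$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{inv}
(G^{-1})_{jj}=\sup_{f\in{\rm span}(f_i)}\frac{|\langle f,f_j\rangle|^2}{\|\M^*f\|^2}\le\|\phi_j\|^2 .
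\end{equation}
The same holds with $\M_H$ in place of $\M$.

\section{About the solution and its Fourier coefficients}

Let $Vf(t)=\int_0^tf$ on $L^2[0,1]$, let $\V=V\otimes V$, and put
$$R=\lambda\V(1+\lambda\V)^{-1}=\lambda\V(1-R).$$
Summing the Neumann series gives the Bessel kernel used in \cite{CT}: the kernel of $R$ is
$$\lambda J_0\big(2\sqrt{\lambda(t-t')(s-s')}\big)1_{\{t'<t,\,s'<s\}}.$$
In particular $\|R\|_2\le\lambda$. By self-similarity, $\lambda T^{-\alpha}S^{-\beta}X_{Tt,Ss}$ has the law of $Y=R\M Z$. Therefore $\widehat\theta_{T,S}/\theta$ has the law of
\begin{equation}\label{scaled}
\Theta=1-\frac FQ,\qquad F=I_2(\M^*R\M),\qquad Q=\|Y\|^2,
\end{equation}
which depends on $(\theta,T,S)$ only through $\lambda$.

Let $\mathcal D=C_c^\infty((0,1)^2)$. For $f\in\mathcal D$ we have $f-Rf=\lambda^{-1}R\,\partial_t\partial_sf$, and the same holds for $R^*$. Also $\|\lambda^{-1}R\|_2\to0$ by dominated convergence. Hence
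\begin{equation}\label{smooth}
Rf\to f\quad\mbox{and}\quad R^*f\to f\quad\mbox{in }L^2,\qquad f\in\mathcal D .
\end{equation}

The $e_\xi$ with $\xi\in\LL=\pi+2\pi\mathbb Z$ form an orthonormal basis. Let $E_0$ be the orthogonal projection on constants, and define $V_0$ by $V_0e_\xi=e_\xi/(i\xi)$, $\xi\in\LL$. Then
$$V+V^*=E_0,\qquad V=V_0+\tfrac12E_0.$$
For $\xi\in\LL$ we always write $\omega=\lambda/\xi$. The operator $R_\xi=\lambda V(i\xi+\lambda V)^{-1}$ has kernel $-i\omega e^{i\omega(s-s')}1_{\{s'<s\}}$. So it is $-i\omega V$ conjugated by multiplication by $e_\omega$. The singular values of $V$ are $1/\nu_j$, where $\nu_j=(j-\frac12)\pi$, $j\ge1$. Consequently
\begin{equation}\label{mode}
\Phi(aR_\xi)=\log\cosh(a\omega),\qquad \|R_\xi e_\eta\|\le|\omega|\min\Big(1,\frac2{|\omega-\eta|}\Big)\quad(a,\eta\in\mathbb R).
\end{equation}
For $\Xi\subset\LL$ and $\Omega\subset\LL^2$, let $\Pi_\Xi$ and $\Pi_\Omega$ be the projections on the corresponding vectors $e_\xi$ and $e_\xi\otimes e_\eta$.

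\begin{lemma}\label{four}
Let $\lambda\ne0$ be real.

(a) Put $U_\Xi g=\sum_{\xi\in\Xi}e_\xi\otimes R_\xi g$ and $\B f=\int_0^1e^{-\lambda(1-t)V}f(t,\cdot)\,dt$. Then
$$(\Pi_\Xi\otimes1)R=\Big(\bigoplus_{\xi\in\Xi}R_\xi\Big)(\Pi_\Xi\otimes1)+U_\Xi\B .$$

(b) Suppose $\Omega\subset[-N,N]^2$ and $\xi\eta\neq\lambda$ on $\Omega$. Let $D_\Omega$ be the diagonal operator with entries $\lambda/(\lambda-\xi\eta)$ on $\Omega$ and $0$ elsewhere. Then $\Pi_\Omega R-D_\Omega$ has rank $O(N)$.
\end{lemma}
\pf (a) View $y=Rf$ as a function of $t$ with values in $L^2[0,1]$. It solves $y'=\lambda V(f-y)$, $y(0)=0$, so $y(1)=\lambda V\B f$. Multiply the equation by $e^{-i\xi t}$ and integrate. Since $e^{-i\xi}=-1$, the Fourier coefficients satisfy $(i\xi+\lambda V)y_\xi=\lambda V(f_\xi+\B f)$.

(b) With $\Delta=\V-V_0\otimes V_0=\frac12(V_0\otimes E_0+E_0\otimes V)$ we have
$$(1+\lambda V_0\otimes V_0)R=\lambda V_0\otimes V_0+\lambda\Delta(1-R).$$
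Every function in the range of $\Delta$ has the form $f_1(t)+f_2(s)$, so $\Pi_\Omega\Delta$ has rank $O(N)$. Apply $\Pi_\Omega$ and invert the diagonal operator on the left. \qed

Let $\LL^+=\{\xi\in\LL:|\xi|>\frac12\sqrt{|\lambda|}\}$. If $\Xi\subset\LL^+$, then $\|U_\Xi\|^2\le\sum_{\xi\in\Xi}\omega^2\le c|\lambda|^{3/2}$. If moreover $\Pi_{>n}$ projects on the frequencies $|\eta|>n$, then (\ref{mode}) gives
\begin{equation}\label{U}
\|U_\Xi\Pi_{>n}\|_2^2\le c|\lambda|^{3/2}/n\qquad\mbox{for }n\ge4\sqrt{|\lambda|}.
\end{equation}
We return to $\lambda>0$ and show that the boundary term in (a) can be discarded.

\begin{lemma}\label{bdry}
For $\Xi\subset\LL^+$ the operator $U_\Xi\B\M$ is negligible. This remains true with $\M_\beta\otimes\M_\alpha$ in place of $\M$.
\end{lemma}
\pf Let $n=\lambda^{\gamma_0}$ and $H\in\{\alpha,\beta\}$. Suppose $\|(1+nV^*)f\|=1$ and put $w=V^*f$. Then
$$\|f\|^2+n|w(0)|^2+n^2\|w\|^2=1,\qquad \widehat f(\eta)=w(0)-i\eta\widehat w(\eta).$$
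Using the second formula for $|\eta|\le n$, we get
$$\|\M_H^*f\|^2\le c\big(n^{1-2H}\|f\|^2+n^{2-2H}|w(0)|^2+n^{3-2H}\|w\|^2\big)\le cn^{1-2\alpha}.$$
Thus $\|(1+nV)^{-1}\M_H\|^2\le cn^{1-2\alpha}$.

The operators $e^{-tV}$, $t\ge0$, are contractions because $V+V^*\ge0$, and they commute with $V$. So $\|\B\|\le1$ and, for either order of the factors, $\B\M=(1+nV)\B_n$ with $\|\B_n\|^2\le cn^{1-2\alpha}$. Up to an operator of rank $O(n)$, the operator $U_\Xi\B\M$ equals $U_\Xi\Pi_{>n}(1+nV_0)\B_n$. Since $\|\Pi_{>n}(1+nV_0)\|\le2$, Lemma \ref{det}(b), (\ref{U}) and (\ref{expo}) give
$$\Phi(U_\Xi\B\M)\le cn\log\lambda+c\lambda^{3/2}n^{-2\alpha}=c\lambda^{\gamma_0}\log\lambda+c\lambda^{1/2}=o(v).$$
\qed

\section{Large deviations of the least squares estimator}

We study the numerator and the denominator of (\ref{scaled}) in turn. A \emph{test projection} is an orthogonal projection $P$ onto a finite dimensional subspace of $\mathcal D$. Since $\M$ is compact, $\|(1-P)\M\|$ can be made arbitrarily small, with any given element of $\mathcal D$ in the range of $P$. By (\ref{smooth}), $\|PR-P\|\to0$.

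The first proposition says that, at speed $v$, the numerator is the energy of finitely many smooth modes.

\begin{prop}\label{num}
For all $\eps,M>0$ there is $\sigma>0$ with the following property. If $P$ is a test projection with $\|(1-P)\M\|<\sigma$, then for large $\lambda$
$$\PP\Big(\big|F-\|PY\|^2\big|>\eps(Q+v)\Big)\le e^{-Mv}.$$
\end{prop}
\pf The functions $\varphi_{jk}=2\cos\nu_jt\cos\nu_ks$ and $\psi_{jk}=2\sin\nu_jt\sin\nu_ks$ form two orthonormal bases, and $\V\varphi_{jk}=\psi_{jk}/(\nu_j\nu_k)$. Let $\Pi$ project on the $\psi_{jk}$ with $\nu_j\nu_k\le\lambda$. Put $L=\lambda(1-\Pi)\V$ and $W=\Pi-L^*$. Then $\|L\|\le1$ and
$$R=\Pi R+L(1-R)=W^*R+L.$$
By Lemma \ref{noise}(a), $\|\M^*\varphi_{jk}\|^2$ and $\|\M^*\psi_{jk}\|^2$ are at most $c(jk)^{1-2\alpha}$. Hence
\begin{equation}\label{small}
\|W\M\|_2^2+\|\M^*L\M\|_1\le c\sum_{j,k}\min\Big(1,\frac\lambda{jk}\Big)(jk)^{1-2\alpha}\le c\lambda^{\gamma_0}\sum_{j,k}(jk)^{1-2\alpha-\gamma_0}=o(v)
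\end{equation}
by (\ref{expo}). Compactness gives $\|(1-\Pi)\M\|\to0$, so $\|(W-1)\M\|\to0$ and $\|\M^*L\M\|\to0$.

In particular $\M^*R\M$ is of trace class. Call its trace $\tau$. With $K=(W-PR)\M$ we obtain
\begin{equation}\label{split}
F-\|PY\|^2=\langle KZ,Y\rangle+\langle Z,\M^*L\M Z\rangle-\tau .
\end{equation}

To compute $\tau$, let $h_a$ be the Fourier multiplier $e^{-a(\xi^2+\eta^2)}$. Then $\tau=\lim_{a\to0}\tr(R\M h_a^2\M^*)$. The kernel of $\M h_a^2\M^*$ is a mollification of that of $C_\alpha\otimes C_\beta$ and converges to it in $L^1$. The kernel of $R$ is bounded, so
$$\tau=c\lambda\int_0^1\int_0^1(1-t)t^{2\alpha-2}(1-s)s^{2\beta-2}J_0(2\sqrt{\lambda ts})\,dtds.$$
Let $r=1-\gamma_0$, so that $0<r<\min(\frac12,2\alpha-1)$. For $y>0$,
$$\Big|\int_0^tJ_0(2\sqrt{yt'})\,dt'\Big|=\sqrt{t/y}\,\big|J_1(2\sqrt{yt})\big|\le\min\big(t,\sqrt{t/y}\big)\le t(yt)^{-r}.$$
One integration by parts in $t$ therefore gives
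$$|\tau|\le c\lambda^{1-r}\int_0^1\int_0^1t^{2\alpha-2-r}s^{2\beta-2-r}dtds\le c\lambda^{\gamma_0}=o(v).$$

By (\ref{chi}) and (\ref{small}), $\E e^{a\langle Z,\M^*L\M Z\rangle}\le e^{o(v)}$ for every real $a$. So the sum of the last two terms of (\ref{split}) exceeds $\eps v/2$ in modulus with probability at most $e^{-2Mv}$.

Finally $\|K\|_2^2=o(v)$ and $\|K\|\to\|(1-P)\M\|<\sigma$. Applying (\ref{chi}) to $K^*K/(4\sigma^2)$ gives
$$\PP(\|KZ\|^2>\eps^2v)\le\exp\big(-\eps^2v/(4\sigma^2)+o(v)\big).$$
Outside this event $|\langle KZ,Y\rangle|\le\eps(Q+v)/2$. It suffices to take $\sigma^2=\eps^2/(8M)$. \qed

We turn to the denominator.

\begin{prop}\label{den}
For every $b>0$,
$$\lim_{\lambda\to\infty}\frac1v\log\E e^{-bQ/2}=-\Lambda b^p .$$
\end{prop}
\pf Let $K=\sqrt bR\M$. By (\ref{lap}) we must show that $\Phi(K)\sim2\Lambda b^pv$. Fix a small $\eps>0$, which will tend to $0$ at the end of each step. Put
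$$u=\sqrt{bm_\alpha m_\beta}\,\lambda^{3/2-\beta},\qquad z_\xi=|\omega|\sqrt{b\rho_\alpha(\xi)\rho_\beta(\omega)}=u|\xi|^{\delta-1}.$$
Note that $u^{2p}=(bm_\alpha m_\beta)^p\lambda^\gamma$.

\medskip\noindent\emph{Step 1: the upper bound.} Let $\Omega_0=(\LL\setminus\LL^+)^2$. By Lemma \ref{det}(a),
\begin{equation}\label{three}
\Phi(K)\le\Phi\big((\Pi_{\LL^+}\otimes1)K\big)+\Phi\big((1\otimes\Pi_{\LL^+})K\big)+\Phi(\Pi_{\Omega_0}K).
\end{equation}
The entries of $D_{\Omega_0}$ are at most $4/3$. By Lemmas \ref{noise}(a), \ref{det}(b) and \ref{four}(b), the last term is $O(\lambda^{2-\alpha-\beta}+\sqrt\lambda\log\lambda)=o(v)$.

In the first term we use Lemma \ref{four}(a), discard the boundary term by Lemma \ref{bdry}, and apply Lemma \ref{det}(a). We are left with
\begin{equation}\label{sum}
\sum_{\xi\in\LL^+}\log\det\big(1+b\|\M_\alpha^*e_\xi\|^2R_\xi C_\beta R_\xi^*\big).
\end{equation}
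As quadratic forms,
$$C_\beta\le\frac{\rho_\beta(\omega)}{1-\eps}+\frac1{2\pi}\int_{|\eta|<(1-\eps)|\omega|}\rho_\beta(\eta)\,\langle\cdot,e_\eta\rangle e_\eta\,d\eta .$$
We treat the first part with the identity in (\ref{mode}). For the second we bound $\log\det$ by the trace and use the inequality in (\ref{mode}). With Lemma \ref{noise}(a), this shows that the general term of (\ref{sum}) is at most
$$\log\cosh\frac{z_\xi}{1-\eps}+c_\eps|\xi|^{1-2\alpha}\min(1,\omega^2)|\omega|^{2-2\beta}.$$
The second summand is at most $c_\eps|\xi|^{1-2\alpha}|\omega|^{\gamma_0}$, and so is its analogue with $\alpha$ and $\beta$ exchanged. By (\ref{expo}) these errors add up to $O(\lambda^{\gamma_0})=o(v)$.

If $\delta>0$, comparison with an integral gives
$$\sum_{\xi\in\LL^+}\log\cosh\frac{z_\xi}{1-\eps}\le\frac1\pi\Big(\frac u{1-\eps}\Big)^{2p}\int_0^\infty\log\cosh(y^{\delta-1})dy=\frac{2\Lambda b^pv}{(1-\eps)^{2p}}.$$
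For the second term of (\ref{three}) we exchange the variables. Then $z_\xi$ becomes $c\lambda^{3/2-\alpha}|\xi|^{-\delta-1}$. Since $\log\cosh z\le z$, the sum over $\LL^+$ is $O(\lambda^{(3-\alpha-\beta)/2})$. This is $o(v)$ by (\ref{expo}), because $p>\frac12$.

If $\delta=0$, the first two terms of (\ref{three}) are equal. We use $\log\cosh z\le\min(z,z^2)$ and
$$\sum_{\xi\in\LL^+}\min(z_\xi,z_\xi^2)=\frac u\pi\log\frac u{\sqrt\lambda}+O(u)\sim\Lambda b^{1/2}v .$$
In both cases $\limsup\Phi(K)/v\le2\Lambda b^p$.

\medskip\noindent\emph{Step 2: the lower bound for $\delta>0$.} Let $\Xi=\{\xi\in\LL:\eps\le|\xi|u^{-2p}\le1/\eps\}$. Since $\frac12<\gamma<1$, we have $\Xi\subset\LL^+$ and $|\omega|\to\infty$ uniformly on $\Xi$. The numbers $z_\xi$, $\xi\in\Xi$, stay bounded.

We have $\Phi(K)\ge\Phi((\Pi_\Xi\otimes1)K)$, and we discard the boundary term again. Apply Lemma \ref{det}(d) with $G=\Pi_\Xi C_\alpha\Pi_\Xi$ and $K_\xi=\sqrt bR_\xi\M_\beta$. By (\ref{inv}) and Lemma \ref{noise}(b), what remains is at least
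$$\sum_{\xi\in\Xi}\log\det\big(1+(1-o(1))z_\xi^2\,VC^{(\omega)}V^*\big),$$
where
$$\langle C^{(\omega)}f,f\rangle=\frac1{2\pi}\int|\widehat f(\eta)|^2\frac{\rho_\beta(\omega+\eta)}{\rho_\beta(\omega)}d\eta .$$
Let $A_n$ be defined by the same formula with weight $1_{[-n,n]}$. For fixed $n$ we have $C^{(\omega)}\ge(1-o(1))A_n$. As $n\to\infty$, $VA_nV^*\to VV^*$ in trace norm. So each term is at least $\log\cosh z_\xi-o(1)$, uniformly on $\Xi$. There are $O(v)$ terms, and they form a Riemann sum. Hence
$$\liminf\frac{\Phi(K)}{u^{2p}}\ge\frac1\pi\int_\eps^{1/\eps}\log\cosh(y^{\delta-1})\,dy .$$

\medskip\noindent\emph{Step 3: the lower bound for $\delta=0$.} Let $N=\lambda^\gamma/\log\lambda$ and
$$\Omega_1=\big\{(\xi,\eta)\in\LL^2:\ \sqrt\lambda\log\lambda\le|\xi|\le N,\ \ 1\le|\eta-\omega|\le\eps|\omega|\big\}.$$
On $\Omega_1$ we have $|\eta|<|\xi|$, and $|\eta|\to\infty$ uniformly. Let $\Omega$ be the disjoint union of $\Omega_1$ and its reflection in the diagonal. The entries of $D_\Omega$ on $\Omega_1$ are $\omega/(\omega-\eta)$, so $\|D_\Omega\|\le\sqrt\lambda$. By Lemmas \ref{four}(b) and \ref{det}(b),
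$$\Phi(K)\ge\Phi(\Pi_\Omega K)\ge\Phi(\sqrt bD_\Omega\M)-O(\lambda^\gamma).$$
Lemma \ref{det}(d) with scalar $K_j$, together with (\ref{inv}) and Lemma \ref{noise}(b), gives
$$\Phi(\sqrt bD_\Omega\M)\ge2\sum_{(\xi,\eta)\in\Omega_1}\log\Big(1+\frac{(1-\eps)^2z_\xi^2}{(\eta-\omega)^2}\Big).$$
Uniformly in $\xi$, we have $z_\xi\ge u/N\to\infty$ and $|\omega|/z_\xi=\lambda/u\to\infty$. Since $\int_{\mathbb R}\log(1+y^{-2})dy=2\pi$, the sum over $\eta$ is at least $(1-\eps-o(1))z_\xi$. The sum of the $z_\xi$ is asymptotic to $\frac u\pi(1-\alpha)\log\lambda=\Lambda b^{1/2}v$. This completes the proof. \qed

We can now prove the main result.

\begin{theorem}\label{main}
Let $\theta>0$ and $\frac12<\alpha\le\beta<1$. As $TS\to\infty$, the ratio $\widehat\theta_{T,S}/\theta$ satisfies the large deviation principle on $\mathbb R$ with speed $v(\theta TS)$ and the good rate function (\ref{rate}). In particular, for $0<x<1$ and $\eps>0$,
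$$\frac{\log\PP(\widehat\theta_{T,S}\le x\theta)}{v(\theta TS)}\to-\Lambda\Big(\frac{1-x}{\kappa x}\Big)^p,\qquad
\frac{\log\PP(\widehat\theta_{T,S}\ge\theta+\eps)}{v(\theta TS)}\to-\infty .$$
\end{theorem}
\pf We have $\PP(Q\le q_0v)\le e^{v/2}\E e^{-Q/(2q_0)}$. By Proposition \ref{den}, for every $M$ there is $q_0>0$ such that
\begin{equation}\label{ball}
\PP(Q\le q_0v)\le e^{-Mv}.
\end{equation}
Combine this with Proposition \ref{num}. Given $\eps$ and $M$, every test projection with $\|(1-P)\M\|$ small enough satisfies
\begin{equation}\label{approx}
\PP(|\Theta-\Theta_P|>\eps)\le2e^{-Mv},\qquad \Theta_P=\frac{\|(1-P)Y\|^2}{\|Y\|^2}\in[0,1].
\end{equation}
In particular $v^{-1}\log\PP(\Theta\notin[-\eps,1+\eps])\to-\infty$.

For $b>0$ let $\PP^b$ have density $e^{-bQ/2}/\E e^{-bQ/2}$. If $\Sigma$ is the covariance of $Y$, then under $\PP^b$ the vector $Y$ is centered Gaussian with covariance $\Sigma(1+b\Sigma)^{-1}$. For unit vectors $f$ in the range of $P$ we have $\langle\Sigma f,f\rangle=\|\M^*R^*f\|^2\le\kappa+o(1)$, uniformly. Jensen's inequality for the concave function $y/(1+by)$ gives
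\begin{equation}\label{tilt}
\E^b\langle Y,f\rangle^2\le\frac\kappa{1+b\kappa}+o(1).
\end{equation}

\medskip\noindent\emph{Upper bound.} Let $0<x<1$, $0<b<\frac{1-x}{\kappa x}$ and $a=\frac b{1-x}$. The event $\Theta_P\le x$ is the event $a\|PY\|^2\ge bQ$. Thus
$$\PP(\Theta_P\le x)\le\E e^{-bQ/2}\;\E^be^{a\|PY\|^2/2}.$$
The condition on $b$ says that $a\kappa/(1+b\kappa)<1$. As $P$ has finite rank, (\ref{tilt}) shows that the last factor stays bounded. Proposition \ref{den} now yields $\limsup v^{-1}\log\PP(\Theta_P\le x)\le-\I(x)$. By (\ref{approx}) and the continuity of $\I$ on $(0,1]$, the same holds for $\Theta$. Since $\I$ decreases from $+\infty$ to $0$ on $(0,1]$, the upper bound for closed sets follows.

\medskip\noindent\emph{Lower bound.} Let $0<x<1$ and $\eps>0$, and set
$$b=\frac{1-x}{\kappa x},\qquad q=2p\Lambda b^{p-1},\qquad r=\kappa bq,\qquad\mbox{so that}\quad\frac q{q+r}=x .$$
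Let $\zeta>0$ be small. By Lemma \ref{noise}(c), applied in each variable, there is $h=\M\phi\in\mathcal D$ with $\|h\|=1$ and $\|\phi\|^2\le(1+\zeta)/\kappa$. Choose $P$ with $Ph=h$ so that (\ref{approx}) holds with $M=\I(x)+1$. Consider the symmetric event
$$\mathcal A=\big\{|Q/v-q|\le\zeta,\ \ \|PY\|^2\le\zeta v\big\}.$$
For $|t|<b$, Proposition \ref{den} gives $v^{-1}\log\E^be^{-tQ/2}\to-\Lambda((b+t)^p-b^p)$. This limit has derivative $-q/2$ at $t=0$, so Chernoff's bound shows that $Q/v\to q$ in $\PP^b$-probability. Together with (\ref{tilt}) this gives $\PP^b(\mathcal A)\to1$. Hence
$$\PP(\mathcal A)\ge\exp\Big(v\big(-\Lambda b^p+\tfrac12b(q-\zeta)+o(1)\big)\Big).$$
Let $\mathcal A'$ be the event that $\mathcal A$ holds for the shifted noise $Z-\sqrt{rv}\,\phi$. By the Cameron-Martin formula and the symmetry of $\mathcal A$ (Borell's shift inequality),
$$\PP(\mathcal A')\ge e^{-rv\|\phi\|^2/2}\PP(\mathcal A)\ge\exp\Big(-v\big(\I(x)+\tfrac12\zeta b(1+q)+o(1)\big)\Big).$$
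The shift changes $Y$ by $\sqrt{rv}\,Rh$, and $Rh\to h$. So on $\mathcal A'$ the quantities $\|PY\|^2/v$ and $\|(1-P)Y\|^2/v$ are within $O(\sqrt\zeta)+o(1)$ of $r$ and $q$. For small $\zeta$ this forces $|\Theta_P-x|<\eps$. Using (\ref{approx}) and letting $\zeta\to0$, we get
$$\liminf v^{-1}\log\PP(|\Theta-x|<2\eps)\ge-\I(x).$$
The case $x=1$ follows by continuity. \qed

\section{Loss of consistency on thin rectangles}

The law of the estimator does not depend on the shape of the rectangle. Its almost sure behavior does, because rectangles of equal area and very different shapes give nearly independent estimates. The result is a law of Erd\H{o}s-R\'enyi type, and its proof follows the scheme of \cite{ER}. We use the version of (\ref{est}) that is continuous in $(T,S)$. It exists by (\ref{incr}) below, hypercontractivity and Kolmogorov's criterion.

\begin{theorem}\label{thin}
Under the assumptions of Theorem \ref{main}, let $a>0$ and
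$$\mathcal R_a=\big\{(T,S):\ \theta TS\ge2,\ \ |\log(T/S)|\le e^{a\,v(\theta TS)}\big\}.$$
Almost surely, the set of limit points of $\widehat\theta_{T,S}$ in $[-\infty,\infty]$, as $TS\to\infty$ within $\mathcal R_a$, is the interval
$$\Big[\frac{\theta}{1+\kappa(a/\Lambda)^{1/p}},\ \theta\Big].$$
\end{theorem}
\pf The interval is $\theta\cdot\{\I\le a\}$. We first record two facts.

(i) By (\ref{ball}) and Theorem \ref{main}, for every $M$ there is $q_0>0$ such that $Q\ge q_0v$ and $|F|\le2Q$ outside an event of probability $2e^{-Mv}$. In that case, changing $F$ and $Q$ by at most $1$ changes $\Theta$ by $O(1/v)$.

(ii) By hypercontractivity \cite{N}, $\|G\|_{L^m}\le m\|G\|_{L^2}$ for $m\geq 2$ and $G$ in the sum of the chaoses of order at most two. Any random variable with $\|G\|_{L^\lambda}\le c/\lambda$ satisfies $\PP(|G|>1)\le e^{-\lambda}$. Recall that $v=o(\lambda)$.

\medskip\noindent\emph{There are no other limit points.} For $z\in(0,1]^2$ define $F(z),Q(z)$ as in (\ref{scaled}), with $1_{[0,z_1]\times[0,z_2]}R$ in place of $R$. The process $1-F(z)/Q(z)$ has the law of $\widehat\theta_{z_1T,z_2S}/\theta$. Since the kernel of $R$ is bounded by $\lambda$,
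\begin{equation}\label{incr}
\|F(z)-F(z')\|_{L^2}\le c\lambda|z-z'|^{1/2},\qquad\|Q(z)-Q(z')\|_{L^2}\le c\lambda^2|z-z'|.
\end{equation}
By (ii) and dyadic chaining, the oscillations of $F$ and $Q$ on $[1-\lambda^{-6},1]^2$ have $L^\lambda$ norm at most
$$c\sum_{l\ge0}4^{l/\lambda}\,\lambda\cdot\lambda\,(2^{-l}\lambda^{-6})^{1/2}\le c/\lambda .$$
Fix $\eps>0$. By (i), (ii) and Theorem \ref{main} there is $a'>a$ such that, with probability at least $1-e^{-a'v}$, the ratio $\widehat\theta/\theta$ stays within $\eps$ of $\{\I\le a\}$ on the whole cell
$$[(1-\lambda^{-6})T,T]\times[(1-\lambda^{-6})S,S],\qquad\lambda=\theta TS.$$
In logarithmic coordinates one sees that the part of $\mathcal R_a$ where $n\le\theta TS\le n+1$ is covered by $O(n^{12}e^{av(n+1)})$ such cells, with $\lambda\in[n,n+2]$. The Borel-Cantelli lemma gives the claim.

\medskip\noindent\emph{Every point of the interval is a limit point.} Fix $x$ and $a'$ with $\I(x)<a'<a$, and fix $\eps>0$. For a large integer $\lambda$ consider
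$$T_j=e^{2j\lambda},\qquad S_j=\frac\lambda{\theta T_j},\qquad 1\le j\le\frac{e^{av}}{5\lambda}.$$
These pairs belong to $\mathcal R_a$. Realize the sheet on the whole quadrant from one noise $Z$, through the multiplier $\sqrt{\rho_\alpha\otimes\rho_\beta}$. Then $\widehat\theta_{T_j,S_j}/\theta$ is given by (\ref{scaled}) for the noise dilated by $(T_j,S_j)$.

Let $\chi$ be the Fourier multiplier $1_{\{e^{-\lambda}\le|\xi|<e^\lambda\}}$ in the first variable, and let $\Theta_j$ be obtained by replacing $\M$ with $\M\chi$. It depends only on the frequencies $e^{-\lambda}\le T_j|\xi|<e^\lambda$ of $Z$. These bands are disjoint, so the $\Theta_j$ are independent. Since $|\widehat f|\le\|f\|$ for $f\in L^2[0,1]$,
$$\|\M(1-\chi)\|^2\le c\big(e^{-(2-2\alpha)\lambda}+e^{-(2\alpha-1)\lambda}\big).$$
As $\|R\|_2\le\lambda$, the replacement changes $F$ and $Q$ by less than $\lambda^{-2}$ in $L^2$. By (i) and (ii), for every $M$,
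$$\PP\big(|\Theta_j-\widehat\theta_{T_j,S_j}/\theta|>\eps\big)\le3e^{-Mv}.$$
Take $M>a$. Theorem \ref{main} then gives $\PP(|\Theta_j-x|<2\eps)\ge e^{-a'v}$. So the probability that no $j$ satisfies $|\widehat\theta_{T_j,S_j}/\theta-x|<3\eps$ is at most
$$\exp\big(-e^{(a-a')v}/(6\lambda)\big)+e^{(a-M)v},$$
which is summable in $\lambda$. Hence $x\theta$ is almost surely a limit point. To finish, let $x$ range over a countable dense subset of $\{\I<a\}$ and note that the limit set is closed. \qed

\begin{remark}\rm
Letting $a\to0$ gives strong consistency along every family of rectangles with $TS\to\infty$ and $\log(2+|\log(T/S)|)=o(v(\theta TS))$. This includes the regime $T,S\to\infty$ considered in \cite{CT}. The estimates of that paper are not used here.
\end{remark}

\section{The case of the Brownian sheet}

Now let $\alpha=\beta=\frac12$, so that $\M\M^*=1$, and allow any real drift. The numerator of (\ref{est}) is an It\^o integral, and $\widehat\theta_{T,S}$ is the maximum likelihood estimator. The operator $\M$ is no longer compact, so the proof of Proposition \ref{num} does not apply. The computation of the denominator survives, for both signs of $\lambda$.

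\begin{prop}\label{denB}
For every $b>0$, $\ \Phi(\sqrt bR)\sim\pi^{-1}\sqrt b\,|\lambda|\log|\lambda|$ as $|\lambda|\to\infty$.
\end{prop}
\pf For the upper bound we use (\ref{three}). The Neumann series gives $\|R\|\le|\lambda|e^{2\sqrt{|\lambda|}}$. So Lemmas \ref{four}(b) and \ref{det}(b) give $\Phi(\Pi_{\Omega_0}R)=O(|\lambda|)$.

Let $U=U_{\LL^+}$. By (\ref{U}) with $n=4\sqrt{|\lambda|}$ and Lemma \ref{det}(b), $\Phi(U)=O(|\lambda|)$. We claim that $\Phi(U\B)\le\Phi(U)+|\lambda|$. For $\lambda>0$ this follows from $\|\B\|\le1$. For $\lambda<0$ put $G_t=e^{tV}e^{tV^*}$. Then $G_t'=e^{tV}E_0e^{tV^*}\ge0$ and $(\log\det G_t)'=\tr E_0=1$. With $G=G_{|\lambda|}\ge1$ we have $\B\B^*=\int_0^1G_{t|\lambda|}dt\le G$, so
$$\Phi(U\B)\le\log\det\big(G+G^{1/2}U^*UG^{1/2}\big)=|\lambda|+\Phi(U).$$
Thus the boundary term is negligible at speed $|\lambda|\log|\lambda|$. By (\ref{mode}), each of the first two terms of (\ref{three}) is asymptotic to
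$$\sum_{\xi\in\LL^+}\log\cosh(\sqrt b\,\lambda/\xi)\sim\frac{\sqrt b}{2\pi}|\lambda|\log|\lambda| .$$

For the lower bound, define $\Omega_1\subset\LL^2$ by the conditions $\sqrt{|\lambda|}\log|\lambda|\le|\xi|\le|\lambda|/\log|\lambda|$ and $1\le|\eta-\omega|\le|\omega|/\eps$. It is disjoint from its reflection. Lemmas \ref{four}(b) and \ref{det}(b), applied to their union, give
$$\Phi(\sqrt bR)\ge2\sum_{\Omega_1}\log\Big(1+\frac{b\omega^2}{(\eta-\omega)^2}\Big)-O(|\lambda|).$$
Since $|\omega|\to\infty$ uniformly, the sum over $\eta$ is asymptotic to $\frac{|\omega|}{2\pi}\int_{|y|\le1/\eps}\log(1+by^{-2})dy$. The sum of the $|\omega|$ is asymptotic to $\frac1{2\pi}|\lambda|\log|\lambda|$. Let $\eps\to0$. \qed

The last step is a change of drift, a classical device in one parameter.

\begin{theorem}\label{brown}
Let $\alpha=\beta=\frac12$ and $\theta\in\mathbb R$. As $TS\to\infty$, the estimator $\widehat\theta_{T,S}$ satisfies the large deviation principle on $\mathbb R$ with speed $TS\log(TS)$ and good rate function $x\mapsto|x-\theta|/(2\pi)$.
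\end{theorem}
\pf Write $\widehat\theta=\widehat\theta_{T,S}$, $w=TS\log(TS)$ and $\mathcal E=\int_0^T\int_0^SX^2$. Let $\PP_x$ be the law of the sheet with drift $x$. For $x\ne0$, $\mathcal E$ has the law of $Q/x^2$ with $\lambda=xTS$. Proposition \ref{denB} gives
\begin{equation}\label{lapB}
\frac1w\log\E_xe^{-\mu^2\mathcal E/2}\to-\frac\mu{2\pi}\qquad(x\ne0,\ \mu>0).
\end{equation}
Girsanov's theorem applies in the variable $t$. Indeed $X$ is Gaussian, so Novikov's condition holds on short intervals. It gives $d\PP_x/d\PP_0=\exp((x\widehat\theta-x^2/2)\mathcal E)$, and therefore
\begin{equation}\label{gir}
\frac{d\PP_y}{d\PP_x}=\exp\Big(-\frac{\mathcal E}2(x-y)(2\widehat\theta-x-y)\Big).
\end{equation}
If $x$ lies between $y$ and $\widehat\theta$, this density is at most $e^{-(x-y)^2\mathcal E/2}$. Taking $y=\theta$, we get $\PP_\theta(\widehat\theta\ge x)\le\E_xe^{-(x-\theta)^2\mathcal E/2}$ for $x>\theta$, and the same bound on $\PP_\theta(\widehat\theta\le x)$ for $x<\theta$. The upper bound follows from (\ref{lapB}), the value $x=0$ being reached by monotonicity.

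For the lower bound let $0<\eps<|x|$ and $\mu=|x-\theta|+\eps$. By (\ref{gir}),
$$\PP_\theta(|\widehat\theta-x|<\eps)\ge\E_x\big[e^{-\mu^2\mathcal E/2};\,|\widehat\theta-x|<\eps\big].$$
Again by (\ref{gir}),
$$\E_x\big[e^{-\mu^2\mathcal E/2};\,\pm(\widehat\theta-x)\ge\eps\big]\le\E_{x\pm\eps}\,e^{-(\mu^2+\eps^2)\mathcal E/2}.$$
The limit in (\ref{lapB}) does not depend on the drift, so the right side is $o(\E_xe^{-\mu^2\mathcal E/2})$. Hence $\liminf w^{-1}\log\PP_\theta(|\widehat\theta-x|<\eps)\ge-\mu/2\pi$. Since $\eps$ is arbitrarily small and the rate function is continuous, the lower bound holds for every open set. \qed

\end{document}
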